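# On the distance between invariance-abiding posteriors and the prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a variational posterior over the invariances of the likelihood removes an *invariance gap* from its KL regulariser. We ask how much of the regulariser remains, and thus when the averaged posterior is close to the prior. For every compact group of orthogonal invariances, we show that the answer is determined, up to a factor $\sqrt2$ in the scale of the parameters, by the overlap between the posterior and a randomly transformed copy of it. With mean $\mathbf m$, unit variances and a random group element $\mathbf P$,
$$\ln\mathbb E\,e^{\mathbf m^{\mathrm T}\mathbf P\mathbf m/2}\;\le\;\mathrm{KL}[q_{\rm mix}\,\|\,p]\;\le\;\ln\mathbb E\,e^{\mathbf m^{\mathrm T}\mathbf P\mathbf m}.$$
The upper bound is classical. The lower bound holds in every dimension and at every signal strength, and its constant is optimal. It extends to arbitrary mean-field likelihood approximations and to all Rényi orders. Consequently, the plain second moment method never misses the threshold for detecting a group orbit in Gaussian noise by more than $\sqrt2$. With the same loss, a large low-degree likelihood ratio always yields a successful polynomial test. We also obtain a sharp upper bound on the invariance gap, and a closed form, up to constants, for the regulariser of deep networks with small neuron norms.

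## 1 Introduction

Mean-field variational inference can fail badly in wide Bayesian neural networks (BNNs). With odd activations, the optimal predictive distribution converges to that of the prior [2]. Kurle et al. [1] relate this collapse to invariances of the likelihood. They compare a mean-field approximation $q_0$ with an invariance-abiding approximation $q_{\rm mix}$ that makes the same predictions. The regulariser of $q_0$ exceeds that of $q_{\rm mix}$ by the invariance gap. They compute this gap for translations in a linear model, while for node permutations they place it between zero and the logarithm of the size of the group.

We study the part of the regulariser that is left over: **which variational parameters put $q_{\rm mix}$ close to the prior?** For $q_0$, the answer can be read off the means and variances. For $q_{\rm mix}$ it cannot, since a mixture of many distant Gaussians may be almost indistinguishable from the prior. The standard sufficient condition is that the likelihood ratio has a small second moment. For general mixtures this condition is far from necessary, because rare components can dominate the moment.

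In Sec. 3 we show that, for invariance-abiding posteriors, the condition becomes necessary once the parameters are shrunk by $\sqrt2$. The reason is that an invariant statistic has the same law under $q_{\rm mix}$ as under $q_0$. On such statistics, the mixture inherits the concentration of a single log-concave component, however many modes it has. In Sec. 4 we prove that $\sqrt2$ is optimal and derive bounds on the gap itself. Sec. 5 treats deep networks. We begin in Sec. 2 with the objects of [1], and give all proofs in the appendices.

## 2 Background

### 2.1 Invariance-abiding posteriors

**Model and invariances.** The weights $\mathbf w\in\mathbb R^n$ have prior $p=\mathcal N(\mathbf 0,\mathbf I)$ and likelihood $\ell$. Let $\mathcal G$ be a compact group of orthogonal matrices that leave $\ell$ unchanged, and let $\mathbf P$ be uniformly (Haar) distributed on $\mathcal G$. Node permutations, sign flips and the rotations of linear networks are examples.

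**Variational approximations.** Following [1], a likelihood approximation $g_0$ defines $q_0\propto p\,g_0$ and $q_{\rm mix}\propto p\,\mathbb E_{\mathbf P}\,g_0(\mathbf P\,\cdot)$. As the prior is invariant,
$$q_{\rm mix}(\mathbf w)=\mathbb E_{\mathbf P}\,q_0(\mathbf P\mathbf w).\tag{1}$$
A diagonal Gaussian $g_0$ gives $q_0=\mathcal N(\mathbf m,\mathrm{Diag}(\mathbf v))$ with $0<v_i<1$. We also allow the limit $v_i=1$.

Our general results need only that $q_0$ has a smooth positive density with
$$-\nabla^2\ln q_0\succeq\sigma^{-2}\,\mathbf I.\tag{2}$$
For a Gaussian, $\sigma^2$ can be taken to be the largest eigenvalue of the covariance. Every smooth positive log-concave $g_0$ gives (2) with $\sigma=1$. This covers the whole mean-field family of [1].

### 2.2 Invariance gap and data-related bound

Since $\ln(q_{\rm mix}/p)$ is invariant,
$$\mathrm{KL}[q_0\,\|\,p]=\mathrm{KL}[q_0\,\|\,q_{\rm mix}]+\mathrm{KL}[q_{\rm mix}\,\|\,p].\tag{3}$$
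The first term on the right is the invariance gap. It is the amount by which the evidence lower bound (ELBO) of $q_{\rm mix}$ exceeds that of $q_0$ [1].

Any approximation $q$ whose ELBO is at least that of the prior satisfies the data-related bound [1, 2]
$$\mathrm{KL}[q\,\|\,p]\le B:=\sup\ln\ell-\mathbb E_p\ln\ell.\tag{4}$$
For $q=q_0$, this forces $|\mathbf m|^2\le2B$. We want to know what it forces for $q=q_{\rm mix}$.

## 3 Distance from the prior

**Shrinkage and overlap.** For $0<\rho\le1$, let $q^{(\rho)}$ be the law of $\rho\mathbf w+\sqrt{1-\rho^2}\,\mathbf z$, where $\mathbf w\sim q$ and $\mathbf z\sim p$ are independent. This operation commutes with the averaging in (1). In the mean-field family, it multiplies $\mathbf m$ by $\rho$ and $\mathbf a:=\mathbf 1-\mathbf v$ by $\rho^2$.

Write $D_\alpha$ for the Rényi divergence of order $\alpha$, so that $D_1=\mathrm{KL}$ and $D_2=\ln(1+\chi^2)$.

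**Definition 1 (Overlap functional).**
$$A(\rho):=D_2\big[q_{\rm mix}^{(\rho)}\,\|\,p\big]=\ln\mathbb E_{\mathbf P}\int\frac{q_0^{(\rho)}(\mathbf w)\,q_0^{(\rho)}(\mathbf P\mathbf w)}{p(\mathbf w)}\,d\mathbf w.$$

For Gaussian $q_0$ the integral is explicit. With unit variances,
$$A(\rho)=\ln\mathbb E_{\mathbf P}\exp\big(\rho^2\,\mathbf m^{\mathrm T}\mathbf P\mathbf m\big).\tag{5}$$
For general mean-field parameters and signed permutations $\mathbf P$, let $(\mathbf m',\mathbf a')$ be the parameters after applying $\mathbf P$. Then
$$A(\rho)=\ln\mathbb E_{\mathbf P}\prod_{i=1}^n\frac{1}{\sqrt{1-\rho^4a_ia_i'}}\exp\frac{2\rho^2m_im_i'-\rho^4(a_im_i'^2+a_i'm_i^2)}{2(1-\rho^4a_ia_i')}.$$

**Comparison of Rényi orders.** Rényi divergences increase with their order. Our main result reverses this inequality at the price of a shrinkage that depends on neither the group nor the dimension (see App. C).

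**Theorem 1.** *Let $q_0$ satisfy (2), let $0<\beta<\alpha<\infty$, and set $\rho^{-2}=1+\sigma^2(\alpha/\beta-1)$. For every compact group $\mathcal G$ of orthogonal matrices,*
$$D_\alpha\big[q_{\rm mix}^{(\rho)}\,\|\,p\big]\le D_\beta\big[q_{\rm mix}\,\|\,p\big].$$

**Corollary 2.** *Let (2) hold with $\sigma=1$. Then*
$$A(1/\sqrt2)\le\mathrm{KL}[q_{\rm mix}\,\|\,p]\le A(1).\tag{6}$$
*Moreover, for every $0<\rho<1/\sqrt2$,*
$$1-e^{-(1-2\rho^2)A(\rho)}\le\mathrm{TV}(q_{\rm mix},p)\le\sqrt{1-e^{-A(1)}}.\tag{7}$$

It matters that the components of the mixture form one orbit. Consider $(1-\delta)p+\delta\,\mathcal N(\mathbf m,\mathbf I)$ with $\delta=|\mathbf m|^{-3}$ and $|\mathbf m|\to\infty$. Its KL divergence from $p$ is at most $\delta|\mathbf m|^2/2\to0$. After any fixed shrinkage, its $\chi^2$ divergence is $\delta^2(e^{\rho^2|\mathbf m|^2}-1)\to\infty$.

**Implication for collapse.** The data-related bound (4) holds for $q_{\rm mix}$ if $A(1)\le B$, and only if $A(1/\sqrt2)\le B$. Along a sequence of models, $q_{\rm mix}$ collapses to the prior in total variation if $A(1)\to0$, and only if $A(\rho)\to0$ for all $\rho<1/\sqrt2$.

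**Implication for the second moment method.** With unit variances, $q_{\rm mix}$ is the law of a planted signal $\lambda\mathbf P\mathbf x+\mathbf z$, where $\mathbf m=\lambda\mathbf x$. This includes spiked matrices and tensors with spherical, Rademacher or fixed-sparsity binary spikes. It also includes a randomly placed copy of any weighted graph.

If the second moment $\mathbb E\exp(\lambda^2\mathbf x^{\mathrm T}\mathbf P\mathbf x)$ stays bounded along a sequence of such models, no test against pure noise has vanishing error at strength $\lambda$. Inequality (7) supplies the converse: *if the second moment diverges, then some test has vanishing error at strength $c\lambda$, for every fixed $c>\sqrt2$.* No conditioning or truncation argument can therefore improve the second moment threshold of an orbit model by more than $\sqrt2$.

**Polynomial tests.** The converse also holds degree by degree. Let $H_\kappa$, $\kappa\in\mathbb N_0^n$, be the orthonormal Hermite polynomials, and put
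$$\Phi_d(\rho):=\sum_{|\kappa|\le d}\rho^{2|\kappa|}\big(\mathbb E_{q_{\rm mix}}H_\kappa\big)^2.$$
This is the squared norm of the degree-$d$ likelihood ratio of $q^{(\rho)}_{\rm mix}$. With unit variances it equals $\mathbb E_{\mathbf P}\sum_{j\le d}(\rho^2\mathbf m^{\mathrm T}\mathbf P\mathbf m)^j/j!$ [7].

**Theorem 3.** *Let $q_0$ satisfy (2). Let $\varepsilon>0$, $\rho^{-2}=1+(1+\varepsilon)\sigma^2$ and $\Phi=\Phi_d(\rho)$. There is an invariant polynomial $S$ of degree at most $2d$ such that*
$$p\big(S>\Phi^{3/2}\big)\le\Phi^{-1/2},\qquad q_{\rm mix}\big(S\le\Phi^{3/2}\big)\le\Phi^{-\varepsilon/4}.$$

The polynomial is a weighted sum of the squared derivatives of a truncated likelihood ratio (see App. D). For $\sigma=1$, the loss in signal strength is $\sqrt{2+\varepsilon}$, whatever the degree.

## 4 Permutation invariance in linear models

### 4.1 Optimality of the constants

The canonical linear model of [1] depends on its $K$ weights only through their sum, so it is invariant under all permutations of the weights. Take unit variances and let $\mathcal G$ be this permutation group.

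If $\mathbf m$ is proportional to $\mathbf 1$, the lower bound in (6) is an equality. If instead $\mathbf m=(\mu,0,\dots,0)$, then
$$A(\rho)=\ln\Big(1+\frac{e^{\rho^2\mu^2}-1}{K}\Big).\tag{8}$$
This second family shows that neither scale in (6) can be improved, even at the cost of a multiplicative constant (see App. E).

**Proposition 4.** *In the model (8):*

1. *For every $\rho\in(1/\sqrt2,1]$, there is a sequence $(K,\mu)$ along which $\mathrm{KL}[q_{\rm mix}\,\|\,p]\to0$ and $A(\rho)\to\infty$.*
2. *For every $\rho\in(0,1)$, the ratio $\mathrm{KL}[q_{\rm mix}\,\|\,p]/A(\rho)$ is unbounded.*

### 4.2 Invariance gap

For isotropic $q_0$ and any group $\mathcal G$, the gap is also determined up to $\sqrt2$ in the scale of the means.

**Corollary 5.** *If $q_0=\mathcal N(\mathbf m,v\mathbf I)$, then*
$$-\ln\mathbb E_{\mathbf P}\,e^{-|\mathbf m-\mathbf P\mathbf m|^2/(8v)}\;\le\;\mathrm{KL}[q_0\,\|\,q_{\rm mix}]\;\le\;-\ln\mathbb E_{\mathbf P}\,e^{-|\mathbf m-\mathbf P\mathbf m|^2/(4v)}.$$
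*The number $4$ cannot be increased, already for the linear model with $K=2$.*

The lower bound is the known Bhattacharyya bound. The pairwise upper bound of Kolchinsky and Tracey [8] has $2v$ in place of $4v$.

## 5 Permutation and sign-flip invariance in Bayesian neural networks

Consider a network without biases, with an odd activation and layer sizes $k_0,\dots,k_L$, where $L\ge2$. Let $\mathbf M_l\in\mathbb R^{k_l\times k_{l-1}}$ be the mean of the $l$-th weight matrix. The invariances act by
$$\mathbf M_l\mapsto\mathbf P_l\mathbf M_l\mathbf P_{l-1}^{\mathrm T},$$
where $\mathbf P_1,\dots,\mathbf P_{L-1}$ are independent uniform signed permutations and $\mathbf P_0,\mathbf P_L$ are identities. Define
$$R_1=\frac{\|\mathbf M_1\mathbf M_1^{\mathrm T}\|_F^2}{k_1},\qquad R_l=\frac{\|\mathbf M_l\|_F^4}{k_lk_{l-1}}\quad(1<l<L),\qquad R_L=\frac{\|\mathbf M_L^{\mathrm T}\mathbf M_L\|_F^2}{k_{L-1}}.$$
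Estimating the two ends of (6) gives the following (see App. F).

**Theorem 6.** *Let all variances equal one. Suppose that the incoming and the outgoing mean vector of every hidden neuron each have norm at most $1/2$. Then, for all depths and widths,*
$$\frac19\sum_{l=1}^LR_l\;\le\;\mathrm{KL}[q_{\rm mix}\,\|\,p]\;\le\;3\sum_{l=1}^LR_l.$$

The mean-field regulariser of the same network is $\frac12\sum_l\|\mathbf M_l\|_F^2$. Removing the gap thus replaces quadratic weight decay by a quartic penalty that is normalised by the widths. A $k\times k$ hidden-to-hidden matrix covered by the theorem can cost $k/8$ nats under $q_0$. It contributes at most $3/16$ nats to the upper bound for $q_{\rm mix}$.

## 6 Related work

Symmetrised variational posteriors appear in Moore [4] and Kurle et al. [1]. Gelberg et al. [3] write the permutation gap as a mutual information and train with a sampled lower bound on it. Pairwise bounds on mixture entropies are developed in [8]. The expression on the right of Corollary 5 has been used as an approximation to mutual information in communications [9]. We show that it is an upper bound on orbits.

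The closest two-sided result we know is due to Bandeira, Niles-Weed and Rigollet [10]. They bound KL divergences between orbit mixtures by moment tensors when the norm of the signal is at most of the order of the noise level. In our setting, this would require the uncorrected regulariser $|\mathbf m|^2/2$ to be bounded already. For a single permutation of independent coordinates, Han and Niles-Weed [11] and Liang and Han [12] analyse the $\chi^2$ divergence from the i.i.d. law. Jiao, Wu and Xu [13] show that the second moment gives the exact detection threshold in the broken sample problem.

Addario-Berry et al. [14] study second moment bounds for combinatorial families of Gaussian means. Gaps of $\sqrt2$ between such bounds and explicit tests were found in particular models by Banks et al. [5]. Perry, Wein and Bandeira [6] closed several such gaps by conditioning on the noise. Rare events can similarly inflate the low-degree likelihood ratio [7], which has led to conditional versions of it [15]. We are not aware of an earlier bound on either loss that holds for all orbit models.

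Our analytic tools are classical. We use the hypercontractivity theorem of Bobkov, Gentil and Ledoux [16] and the variational formula for Rényi divergences [21]. The pointwise inequalities (11) and (13) below are forms of Wang's Harnack inequality [18], whose relation to infimum convolution is developed in [19]. For Gaussian $q_0$, inequality (12) amounts to Borell's reverse hypercontractivity [20]. The step we add is to apply these tools under $q_0$ to invariant functions, which transfers them to $q_{\rm mix}$.

## 7 Conclusion

The distance of an invariance-abiding posterior from the prior is governed by the overlap of $q_0$ with its own random transforms. The criterion is accurate to a factor $\sqrt2$ in the scale of the parameters, and this factor is optimal.

The guarantee concerns scale: at fixed parameters, the two ends of (6) can be far apart. We do not claim that the group average in $A$ can always be computed efficiently, and the closed form of Sec. 5 needs unit variances and small neuron norms. Translations and ReLU rescalings do not preserve the prior and are not covered. A closed form for deep networks with unrestricted parameters remains open.

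## A Notation

For $\alpha\ne1$, $D_\alpha[q\,\|\,q']=(\alpha-1)^{-1}\ln\int q^\alpha q'^{\,1-\alpha}$. For $h\ge0$ and $r\ne0$, we write $\|h\|_{r,q}=(\mathbb E_qh^r)^{1/r}$, and $\|h\|_{0,q}=\exp\mathbb E_q\ln h$. The falling factorial is $(k)_j=k(k-1)\cdots(k-j+1)$. The infimum convolution is
$$Q_t\varphi(\mathbf x)=\inf_{\mathbf y}\Big[\varphi(\mathbf y)+\frac{|\mathbf x-\mathbf y|^2}{2t}\Big].$$
A function is *invariant* if it is unchanged by every element of $\mathcal G$. By (1), an invariant function has the same law under $q_0$ and $q_{\rm mix}$. It also has the same law under $q_0^{(\rho)}$ and $q_{\rm mix}^{(\rho)}$.

## B Two classical inequalities

By the Bakry–Émery criterion [17], condition (2) implies the logarithmic Sobolev inequality $\mathrm{Ent}_{q_0}(u^2)\le2\sigma^2\,\mathbb E_{q_0}|\nabla u|^2$.

**Theorem B.1 ([16, Theorem 2.1]).** *If a probability density $q_0$ satisfies this inequality, then for all bounded measurable $\varphi$, all $t>0$ and all $b\in\mathbb R$,*
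$$\|e^{Q_t\varphi}\|_{b+t/\sigma^2,\,q_0}\le\|e^\varphi\|_{b,\,q_0}.\tag{9}$$

Since $Q_t\min(\varphi,k)=\min(Q_t\varphi,k)$, letting $k\to\infty$ extends (9) to functions $\varphi$ that are only bounded below.

**Lemma B.2 (Variational formula, cf. [21]).** *Let $q,q'$ be positive probability densities, let $\alpha>0$, and put $r=1-1/\alpha$. If $h$ is bounded above and bounded away from zero, then*
$$\ln\|h\|_{r,q}-\ln\mathbb E_{q'}h\le D_\alpha[q\,\|\,q'].\tag{10}$$
*Let $h_k$ be $(q/q')^\alpha$ clipped to $[1/k,k]$. For $h=h_k$, the left side converges to the right side as $k\to\infty$.*

*Proof.* Put $\Lambda=q/q'$ and $Z=\mathbb E_{q'}\Lambda^\alpha$. For $\alpha>1$, Hölder's inequality gives $\mathbb E_{q'}[\Lambda h^r]\le Z^{1/\alpha}(\mathbb E_{q'}h)^r$. For $\alpha<1$, the reverse Hölder inequality gives the opposite direction, and $r<0$. Taking logarithms and dividing by $r$ proves (10) in both cases. The case $\alpha=1$ is the Donsker–Varadhan inequality.

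The function $h_k$ lies between $1$ and $\Lambda^\alpha$. If $\alpha\ne1$ and $Z<\infty$, dominated convergence shows that $\mathbb E_qh_k^r$ and $\mathbb E_{q'}h_k$ both tend to $Z$. The left side of (10) then tends to $(1/r-1)\ln Z=D_\alpha$.

If $Z=\infty$, then $\alpha>1$ and $\mathbb E_qh_k^r\ge\mathbb E_{q'}h_k-1/k\to\infty$. As $1/r>1$, the left side diverges.

If $\alpha=1$, then $\mathbb E_{q'}h_k\to1$. Monotone convergence applies to the positive and negative parts of $\ln h_k$, and the negative part of $\ln\Lambda$ is $q$-integrable. ∎

## C Comparison of Rényi orders

*Proof of Theorem 1.* Put $r=1-1/\alpha$ and $b=1-1/\beta$. Let $N_{\mathbf x}=\mathcal N(\rho\mathbf x,(1-\rho^2)\mathbf I)$, so that $q_0^{(\rho)}=\mathbb E_{\mathbf x\sim q_0}N_{\mathbf x}$.

Let $h$ be an invariant function that is bounded above and bounded away from zero. Define $u(\mathbf y)=\mathbb E_{N_{\mathbf y}}h$. Then $u$ obeys the same bounds and $\mathbb E_pu=\mathbb E_ph$. It is invariant because $\mathcal G$ is orthogonal.

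First apply (10) to the pair $N_{\mathbf x},N_{\mathbf y}$. Their Rényi divergence is $\alpha\rho^2|\mathbf x-\mathbf y|^2/(2(1-\rho^2))$. Minimising over $\mathbf y$ gives
$$\ln\|h\|_{r,N_{\mathbf x}}\le Q_t(\ln u)(\mathbf x),\qquad t=\frac{1-\rho^2}{\alpha\rho^2}.\tag{11}$$

By the choice of $\rho$, we have $t/\sigma^2=1/\beta-1/\alpha=r-b$. Fubini's theorem, (11) and (9) therefore yield
$$\|h\|_{r,\,q_0^{(\rho)}}=\big\|\,\mathbf x\mapsto\|h\|_{r,N_{\mathbf x}}\big\|_{r,\,q_0}\le\|e^{Q_t\ln u}\|_{r,\,q_0}\le\|u\|_{b,\,q_0}.\tag{12}$$

Since $h$ and $u$ are invariant, we may replace $q_0$ by $q_{\rm mix}$ at both ends of (12). Using (10) at order $\beta$,
$$\ln\|h\|_{r,\,q_{\rm mix}^{(\rho)}}-\ln\mathbb E_ph\;\le\;\ln\|u\|_{b,\,q_{\rm mix}}-\ln\mathbb E_pu\;\le\;D_\beta[q_{\rm mix}\,\|\,p].$$

The ratio $q_{\rm mix}^{(\rho)}/p$ is invariant, and so are its clipped powers $h_k$. Take $h=h_k$ and let $k\to\infty$. By Lemma B.2, the left side tends to $D_\alpha[q_{\rm mix}^{(\rho)}\,\|\,p]$. ∎

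*Proof of Corollary 2.* For $\sigma=1$ and $\alpha=2$, Theorem 1 reads
$$A(\rho)\le D_{2\rho^2}[q_{\rm mix}\,\|\,p]\qquad(0<\rho<1).$$
The choice $\rho=1/\sqrt2$ gives the lower bound in (6). The upper bound is $D_1\le D_2$.

For $\beta=2\rho^2<1$,
$$1-\mathrm{TV}=\int\min(q_{\rm mix},p)\le\int q_{\rm mix}^\beta\,p^{1-\beta}=e^{-(1-\beta)D_\beta}\le e^{-(1-\beta)A(\rho)}.$$
The upper bound in (7) follows from (6) and the Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$. ∎

## D Polynomial tests

*Proof of Theorem 3.* Let $c_\kappa=\mathbb E_{q_{\rm mix}}H_\kappa$. These coefficients are finite because (2) implies Gaussian tails. Put $s=(1+\varepsilon)\sigma^2$, so that $1+s=\rho^{-2}$, and define
$$f=\sum_{|\kappa|\le d}\rho^{2|\kappa|}c_\kappa H_\kappa,\qquad S=\sum_{j=0}^d\frac{s^j}{j!}\,\|\nabla^jf\|_F^2.$$
The constant Hermite coefficient of $f$ is one, so $f\neq0$. Its highest non-vanishing derivative is constant, so $S$ is bounded away from zero.

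**Invariance.** The span of $\{H_\kappa:|\kappa|=j\}$ is preserved by orthogonal maps. On this span, $\sum_{|\kappa|=j}c_\kappa H_\kappa$ is the unique $L^2(p)$ representer of the invariant functional $\mathbb E_{q_{\rm mix}}$. Hence $f$ is invariant. Orthogonal maps preserve the norms of derivative tensors, so $S$ is invariant as well. In particular,
$$\mathbb E_{q_0}f=\mathbb E_{q_{\rm mix}}f=\Phi.$$

**Error under the prior.** The identity $\partial_iH_\kappa=\sqrt{\kappa_i}\,H_{\kappa-e_i}$ gives
$$\mathbb E_p\|\nabla^jf\|_F^2=\sum_{|\kappa|\le d}(|\kappa|)_j\,\rho^{4|\kappa|}c_\kappa^2.$$
By the binomial theorem, $\mathbb E_pS=\sum_{|\kappa|\le d}(1+s)^{|\kappa|}\rho^{4|\kappa|}c_\kappa^2=\Phi$. Markov's inequality gives the first claim.

**Error under the mixture.** Expand $f(\mathbf x)$ in its Taylor series at $\mathbf y$ and apply the Cauchy–Schwarz inequality:
$$f(\mathbf x)^2\le\Big(\sum_j\frac{\|\nabla^jf(\mathbf y)\|_F\,|\mathbf x-\mathbf y|^j}{j!}\Big)^2\le S(\mathbf y)\,e^{|\mathbf x-\mathbf y|^2/s}.\tag{13}$$
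Thus $f^2\le\exp(Q_{s/2}\ln S)$. Apply (9) with $t=s/2$ and $b=-\varepsilon/2$, for which $b+t/\sigma^2=1/2$. This gives
$$\Phi^2\le(\mathbb E_{q_0}|f|)^2=\|f^2\|_{1/2,\,q_0}\le\|S\|_{-\varepsilon/2,\,q_0}.$$
By invariance, $\mathbb E_{q_{\rm mix}}S^{-\varepsilon/2}\le\Phi^{-\varepsilon}$. Markov's inequality yields $q_{\rm mix}(S\le\Phi^{3/2})\le\Phi^{3\varepsilon/4}\,\Phi^{-\varepsilon}=\Phi^{-\varepsilon/4}$. ∎

## E Optimal constants and the invariance gap

*Proof of Proposition 4.* Here $\Lambda:=q_{\rm mix}/p=K^{-1}\sum_ke^{\mu w_k-\mu^2/2}$, and $\mathrm{KL}[q_{\rm mix}\,\|\,p]=\mathbb E_{q_0}\ln\Lambda$.

For the first claim, take $\mu^2=2\gamma\ln K$ with $1/(2\rho^2)<\gamma<1$, and let $K\to\infty$. Then $A(\rho)\to\infty$ by (8). Choose $s\in(0,1)$ with $(1+s)\gamma<1$. Apply Jensen's inequality to $w_2,\dots,w_K$, and then use $\ln(1+x)\le x^s/s$. With $z$ standard normal,
$$\mathrm{KL}\le\mathbb E\ln\big(1+K^{-1}e^{\mu^2/2+\mu z}\big)\le\frac1s\,K^{s((1+s)\gamma-1)}\to0.$$

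For the second claim, fix $\mu$ and let $K\to\infty$. Under $p$, the variable $\sqrt K(\Lambda-1)$ is a normalised i.i.d. sum with mean zero and variance $e^{\mu^2}-1$. Pinsker's inequality, the central limit theorem and uniform integrability give
$$\liminf_{K\to\infty}K\cdot\mathrm{KL}\;\ge\;\lim_{K\to\infty}\frac K2\big(\mathbb E_p|\Lambda-1|\big)^2=\frac{e^{\mu^2}-1}{\pi}.$$
On the other hand, $KA(\rho)\le e^{\rho^2\mu^2}-1$. Now let $\mu\to\infty$. ∎

*Proof of Corollary 5.* The gap is unchanged by rescaling $\mathbf w$, so assume $v=1$. By (3), (5) and (6),
$$\mathrm{KL}[q_0\,\|\,q_{\rm mix}]\le\tfrac12|\mathbf m|^2-\ln\mathbb E\,e^{\mathbf m^{\mathrm T}\mathbf P\mathbf m/2}=-\ln\mathbb E\,e^{-|\mathbf m-\mathbf P\mathbf m|^2/4}.$$

For the lower bound, let $\psi(\mathbf w)=\mathbb E_{\mathbf P}\sqrt{q_0(\mathbf P\mathbf w)}$. Jensen's inequality gives
$$-\mathrm{KL}[q_0\,\|\,q_{\rm mix}]=\mathbb E_{q_0}\ln\frac{\psi}{\sqrt{q_0}}+\mathbb E_{q_0}\ln\frac{q_{\rm mix}}{\psi\sqrt{q_0}}\le\ln\int\psi\sqrt{q_0}+\ln\int\frac{q_{\rm mix}}{\psi}\sqrt{q_0}.$$
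The first integral is $\mathbb E\,e^{-|\mathbf m-\mathbf P\mathbf m|^2/8}$. In the second, $q_{\rm mix}/\psi$ is invariant, so $\sqrt{q_0}$ may be replaced by $\psi$ and the integral equals one.

Finally, take $K=2$ and $\mathbf m=(\mu,-\mu)$ with $\mu\to0$. By (3) and (6), the gap is $\mu^2+O(\mu^4)$. Since $-\ln\mathbb E\,e^{-|\mathbf m-\mathbf P\mathbf m|^2/c}=4\mu^2/c+O(\mu^4)$, an upper bound of this form requires $c\le4$. ∎

## F The regulariser of a deep network

*Proof of Theorem 6.* Write $X_l=\langle\mathbf M_l,\mathbf P_l\mathbf M_l\mathbf P_{l-1}^{\mathrm T}\rangle$, so that $\mathbf m^{\mathrm T}\mathbf P\mathbf m=\sum_lX_l$. Below, $\pi,\pi'$ are uniform permutations and $\epsilon_i,\epsilon_j'$ are uniform signs, all independent.

For $1<l<L$, dropping the layer index, $X_l$ has the law of
$$\sum_{i,j}\epsilon_i\epsilon_j'C_{ij},\qquad C_{ij}=M_{ij}M_{\pi(i)\pi'(j)}.$$
By the Cauchy–Schwarz inequality, all absolute row and column sums of $\mathbf C$ are at most $1/4$. Hence $\|\mathbf C\|_{\rm op}\le1/4$.

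For $l=1$, let $\mathbf r_i$ be the rows of $\mathbf M_1$. Then $X_1$ has the law of $\sum_i\epsilon_i\,\mathbf r_i^{\mathrm T}\mathbf r_{\pi(i)}$, and $|\mathbf r_i^{\mathrm T}\mathbf r_j|\le1/4$. The case $l=L$ is the same, with columns in place of rows. In all cases $\mathbb EX_l^2=R_l$.

**Lower bound.** The prior is a product over layers, so $\mathrm{KL}[q_{\rm mix}\,\|\,p]$ is at least the sum of the divergences of the layer marginals. Each marginal is a group average of $\mathcal N(\mathbf M_l,\mathbf I)$. By (6), its divergence is at least $\ln\mathbb Ee^{X_l/2}$.

In the representations above, $X_l=\sum_i\epsilon_i\xi_i$, where the $\xi_i$ are independent of the signs $\epsilon_i$ and $|\xi_i|\le1/4$. Average over these signs and apply Jensen's inequality to the remaining variables:
$$\ln\mathbb Ee^{X_l/2}\ge\mathbb E\sum_i\ln\cosh(\xi_i/2)\ge\frac19\,\mathbb E\sum_i\xi_i^2=\frac{R_l}9.$$

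**Upper bound.** The $X_l$ with even $l$ are independent, as are those with odd $l$. By (6) and the Cauchy–Schwarz inequality,
$$\mathrm{KL}[q_{\rm mix}\,\|\,p]\le\frac12\sum_l\ln\mathbb Ee^{2X_l}.$$
It suffices to show that $\mathbb Ee^{2X_l}\le e^{6R_l}$ for every $l$.

*First and last layers.* We treat $l=1$. Put $b_{ij}=\cosh(2\mathbf r_i^{\mathrm T}\mathbf r_j)-1$, so that $0\le b_{ij}\le2.1\,(\mathbf r_i^{\mathrm T}\mathbf r_j)^2$. Let $T=\sum_{i,j}b_{ij}\le2.1\,k_1R_1$. Expanding the product and using $(k)_j\ge(k/e)^j$ for $j\le k$,
$$\mathbb Ee^{2X_1}=\mathbb E_\pi\prod_i\big(1+b_{i\pi(i)}\big)\le\sum_{j\le k_1}\frac{T^j}{j!\,(k_1)_j}\le e^{eT/k_1}\le e^{6R_1}.$$

*Inner layers.* Use $\cosh x\le e^{x^2/2}$ twice to replace both sign vectors by Gaussian vectors. The eigenvalues of $4\mathbf C\mathbf C^{\mathrm T}$ are at most $1/4$, so
$$\mathbb E_{\epsilon,\epsilon'}\,e^{2X_l}\le\det(\mathbf I-4\mathbf C\mathbf C^{\mathrm T})^{-1/2}\le e^{\frac83\|\mathbf C\|_F^2}=\exp\Big(\frac16\sum_{i,j}N_{ij}N_{\pi(i)\pi'(j)}\Big),$$
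where $N_{ij}=4M_{ij}^2$.

The row and column sums of $\mathbf N$ are at most one. Since the bipartite matching polytope is integral, $\mathbf N$ is the expected indicator matrix of a random partial matching $\Gamma$, and $\mathbb E|\Gamma|=4\|\mathbf M_l\|_F^2$. Let $\Gamma'$ be an independent copy of $\Gamma$, and let $J$ be the number of edges of $\Gamma$ that $(\pi,\pi')$ maps into $\Gamma'$. Jensen's inequality gives $\mathbb Ee^{2X_l}\le\mathbb Ee^{J/6}$.

Condition on the two matchings and put $x=|\Gamma||\Gamma'|/(k_lk_{l-1})\le1$. For $j\le\min(|\Gamma|,|\Gamma'|)$,
$$\mathbb E_{\pi,\pi'}\binom Jj=\frac{(|\Gamma|)_j\,(|\Gamma'|)_j}{j!\,(k_l)_j\,(k_{l-1})_j}\le\frac{x^j}{j!},$$
and the left side vanishes for larger $j$. Therefore
$$\mathbb E_{\pi,\pi'}\,e^{J/6}\le\exp\big((e^{1/6}-1)x\big)\le1+\frac x4.$$
Since $\mathbb Ex=16R_l$, we conclude that $\mathbb Ee^{2X_l}\le1+4R_l\le e^{6R_l}$. ∎
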